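# Learning the misclassification of the treatment from the instrumental variable model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A misclassified treatment distorts instrumental variable estimates, and existing corrections need auxiliary variables or restrictions on effect heterogeneity. We show that the usual instrumental variable assumptions can determine the error rates by themselves when the outcome is not dichotomized. For any discrete instrument, any discrete treatment and any restriction on the compliance types, we give a necessary and sufficient condition for the misclassification matrix to be identified at generic outcome distributions. A binary treatment under monotonicity satisfies it. The information comes from outcome values dominated by one latent group. The analyst need not assume that such values exist, because the data can certify the error rates. We construct confidence sets with finite-sample coverage for all outcome distributions. At each distribution with piecewise monotone conditional probabilities, they are as short as any valid procedure could be with a sample smaller by a logarithmic factor, and this factor cannot be reduced.

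**Keywords:** Complier average causal effect; Conditional moment inequality; Honest confidence interval; Misclassification; Monotonicity

## 1 Introduction

An instrumental variable identifies the effect of a confounded treatment among compliers (Angrist et al., 1996), provided that the treatment is recorded correctly. Jiang and Ding (2020) show that non-differential misclassification of a binary treatment inflates the usual estimand by a factor determined by the sensitivity and specificity. For a binary outcome, they derive sharp bounds when these rates are unknown.

The rates are usually treated as beyond the reach of the instrument alone. Ura (2018), Tommasi and Zhang (2024) and Ban et al. (2026) derive bounds. Point identification has required a homogeneous effect (DiTraglia and García-Jimeno, 2019) or further variables with exclusion restrictions (Yanagi, 2019; Kasahara and Shimotsu, 2022). In mixture models, label noise is identified by assuming that some values occur essentially in one class only (Scott et al., 2013; Jochmans et al., 2017). That assumption cannot be verified, since error-free labels always fit the data, and distribution-free confidence bounds are therefore one-sided (Blanchard et al., 2010).

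We start from a feature of Theorem 3 of Jiang and Ding (2020): it bounds the sensitivity and specificity from above as well as from below. With a continuous outcome the two sides can meet, and they do so in the normal selection model. We characterize the instrumental variable designs in which they generically meet. We then determine, distribution by distribution, how short a uniformly valid confidence interval can be, and construct one that attains this length at the smallest possible cost of adaptation.

Our procedure inverts tests of conditional moment inequalities, as in Andrews and Shi (2013). Multiscale tests of such inequalities are rate optimal over smoothness classes (Dümbgen and Spokoiny, 2001; Armstrong and Chan, 2016; Chetverikov, 2018). Here the information often lies in tails whose thickness varies between distributions. We therefore use a benchmark specific to each distribution, following the local modulus of Cai et al. (2013), and we use a different statistic to attain it.

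## 2 Notation and assumptions

Let $Z$ be a binary instrument, $D_z$ the binary potential treatments and $Y_d$ the real-valued potential outcomes. Write $U=a,n,c$ for always-takers, never-takers and compliers, with proportions $\pi_a,\pi_n,\pi_c$. We observe $(Z,D',Y)$, where $D'$ is a binary measurement of $D$.

**Assumption 1.** (a) $Z$ is independent of $(D_0,D_1,Y_0,Y_1)$, with $e=\mathrm{pr}(Z=1)\in(0,1)$; (b) $D_1\ge D_0$ and $\pi_c>0$; (c) $D=D_Z$ and $Y=Y_D$.

**Assumption 2.** $\mathrm{pr}(D'=1\mid Z,D,Y)=\alpha+rD$, where $r=\beta-\alpha>0$.

Thus $\beta$ is the sensitivity and $1-\alpha$ the specificity. A *model* is any joint law satisfying these assumptions. The *identified set* of a parameter consists of its values over all models with the given observed law.

For a known function $h$ with values in $[0,1]$, the target is $\tau_c=E\{h(Y_1)-h(Y_0)\mid U=c\}$. An indicator $h$ gives the effect on a dichotomized outcome. In §3, any integrable $h$ is allowed. As in Theorem 1 of Jiang and Ding (2020),
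$$\tau_c\,\mathrm{cov}(Z,D')=r\,\mathrm{cov}\{Z,h(Y)\},\qquad \mathrm{cov}(Z,D')=e(1-e)r\pi_c. \tag{1}$$

Let $F$ be the law of $Y$ and $F_z$ its law given $Z=z$. Let $g_a,g_n,g_1,g_0$ be the densities with respect to $F$ of
$$\mathrm{pr}(Y_1\in\cdot\,,U=a),\quad \mathrm{pr}(Y_0\in\cdot\,,U=n),\quad \mathrm{pr}(Y_1\in\cdot\,,U=c),\quad \mathrm{pr}(Y_0\in\cdot\,,U=c).$$
Define $\rho_a(y)=\mathrm{pr}(D=1\mid Y=y,Z=0)$ and $\rho_n(y)=\mathrm{pr}(D=0\mid Y=y,Z=1)$. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

## 3 Identification with a non-differential measurement error

**Lemma 1.** *Under Assumptions 1 and 2, rates $0\le\tilde\alpha<\tilde\beta\le1$ belong to the identified set if and only if, almost surely,*
$$\begin{aligned}E(D'-\tilde\alpha\mid Y,Z=0)&\ge0,& E\{(Z-e)(D'-\tilde\alpha)\mid Y\}&\ge0,\\ E(\tilde\beta-D'\mid Y,Z=1)&\ge0,& E\{(Z-e)(D'-\tilde\beta)\mid Y\}&\ge0.\end{aligned} \tag{2}$$

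These are the inequalities of Balke and Pearl (1997) and Kitagawa (2015), applied after correction. They underlie the bounds of Jiang and Ding (2020); see also Ura (2018). We do not claim them as new. The left column excludes correcting too much, and the right column excludes correcting too little.

To measure how firmly a wrong correction is excluded, define the functions of $y$
$$V_a(t)=t-\rho_a,\quad V_n(t)=t-\rho_n,\quad V_1(t)=tg_0-(1+t)g_1,\quad V_0(t)=tg_1-(1+t)g_0.$$
Let $\|\cdot\|_j$ be the $L^2$ norm under $F_0,F_1,F,F$ for $j=a,n,1,0$, respectively. Put $\bar t_a=\bar t_n=\infty$, $\bar t_1=\alpha/r$ and $\bar t_0=(1-\beta)/r$. For $\delta\ge0$, define
$$\omega_j(\delta)=\max\{0\le t\le\bar t_j:\|V_j(t)_+\|_j\le\delta\},\qquad \Omega(\delta)=\sum_j\omega_j(\delta).$$
Each $V_j$ is affine in $t$ with $V_j(0)\le0$. Hence $V_j(t)_+$ is nondecreasing and convex in $t\ge0$, and $\Omega$ is nondecreasing and concave.

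**Theorem 1.** *Under Assumptions 1 and 2, the identified set of $\tau_c$ is*
$$\tau_c\times[\,1-\omega_a(0)-\omega_n(0),\ 1+\omega_0(0)+\omega_1(0)\,].$$
*If $0<\alpha<\beta<1$, the rates are point identified if and only if $\rho_a$, $\rho_n$, $g_1/g_0$ and $g_0/g_1$ all have essential infimum zero. If also $\tau_c\neq0$, the same condition characterizes point identification of $\tau_c$.*

Call a finite family of densities *separated* if, for each member $g$ and each $\epsilon>0$, the sum of the others is below $\epsilon g$ on a set of positive measure. Call it *overlapping* if its pointwise minimum has positive integral. A property is *generic* if it holds on a dense $G_\delta$ set of tuples of Lebesgue probability densities in the $L^1$ metric. Separation and overlap are both generic; see §S1.

**Corollary 1.** *Under Assumptions 1 and 2:*

*(a) If the nonzero densities among $g_a,g_n,g_0,g_1$ are separated, then $\alpha$, $\beta$ and $\tau_c$ are point identified.*

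*(b) Suppose that, among compliers, $Y_1-Y_0\ge\Delta>0$ and $Y_0$ has an everywhere finite moment generating function. Then the endpoint of the identified set farther from zero equals $\tau_c$.*

*(c) Suppose that $Y_d=\Delta d+\varepsilon$ and $D_z=1(W\le c_z)$, with $\Delta\ne0$, $c_0<c_1$ and $(\varepsilon,W)$ nonsingular bivariate normal. Then $\alpha$, $\beta$ and $\tau_c$ are point identified.*

These conditions describe the true law only. The competing models are unrestricted. In (c), for example, no model with other error rates fits the data, however non-normal or heterogeneous it is.

## 4 Confidence intervals for $\tau_c$

Suppose that we have $N$ independent observations. An interval is *honest* if it covers $\tau_c$ with probability at least $1-\gamma$ under every model.

For $x\in\mathbb R^m$, a *ladder* starts at some index, moves left or right, and cuts the indices into consecutive blocks of sizes $1,2,4,\ldots$, discarding an incomplete last block. Define
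$$T(x)=\max_{\text{ladders}}\Big\{\sum_{\text{blocks }B}\frac1{|B|}\Big(\sum_{i\in B}x_i\Big)_+^2\Big\}^{1/2},$$
with $T=0$ for an empty vector. The geometric blocks follow Birgé's (1987) approximation of monotone functions. Summing over them collects evidence that is spread across scales. Computing $T$ takes $O(m\log m)$ operations.

Sort the units by $Y$, breaking ties by index. Let $\bar Z$ be the sample mean of $Z$, and put $\kappa=[\log\{8(N+1)^2/\gamma\}]^{1/2}$. Accept $\tilde\alpha,\tilde\beta\in[0,1]$ if
$$\begin{aligned}T\{(\tilde\alpha-D_i')_{i:Z_i=0}\}&\le\kappa,& T[\{(\bar Z-Z_i)(D_i'-\tilde\alpha)\}_i]&\le2\kappa,\\ T\{(D_i'-\tilde\beta)_{i:Z_i=1}\}&\le\kappa,& T[\{(\bar Z-Z_i)(D_i'-\tilde\beta)\}_i]&\le2\kappa.\end{aligned} \tag{3}$$
Let CI be the smallest interval containing every $\tilde\tau\in[-1,1]$ for which some accepted pair satisfies
$$\Big|N^{-1}\sum_i(Z_i-\bar Z)\{\tilde\tau D_i'-(\tilde\beta-\tilde\alpha)h(Y_i)\}\Big|\le4\kappa N^{-1/2}. \tag{4}$$

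A function is *$k$-piecewise monotone* if the line splits into at most $k$ intervals on each of which it is monotone. The next assumption is used only to bound the length of CI. The procedure does not use $k$.

**Assumption 3.** For every nonempty set $A$ of instrument values, the probabilities $\mathrm{pr}(Z=z,D'=d'\mid Y=y,Z\in A)$ have versions whose linear combinations are all $k$-piecewise monotone in $y$.

**Theorem 2.** *Under Assumptions 1 and 2:*

*(a) For every $N$, CI contains the whole identified set with probability at least $1-\gamma$.*

*(b) Almost surely, every neighbourhood of the identified set eventually contains CI.*

*(c) If Assumption 3 also holds, then with probability at least $1-N^{-2}$ the length of CI is at most*
$$|\tau_c|\,\Omega(\delta^*)+\frac{2\delta^*}{\pi_c},\qquad \delta^*=\frac{15\kappa}{e(1-e)r}\Big(\frac kN\Big)^{1/2}.$$

Thus an honest interval shrinks to a point whenever the effect is identified. By (a), a short CI also certifies at level $\gamma$ that the identified set is short.

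The next theorem applies to all honest intervals, including those designed with knowledge of the true law.

**Theorem 3.** *Fix a model with $\sigma=\min\{\alpha(1-\alpha),\beta(1-\beta)\}>0$. Let $\eta\in(0,1)$, and suppose that $\delta_*=\eta\{\sigma/(8N)\}^{1/2}<\pi_c/3$. Under this model, with probability at least $1-2\gamma-\eta$, any given honest interval has length at least*
$$\max\big[\,|\tau_c|\,\Omega(\delta_*)-6\delta_*/\pi_c,\ \ \delta_*\,\mathrm{var}\{h(Y_1)\mid U=c\}\,\big].$$

Define
$$\ell(N)=|\tau_c|\,\Omega(N^{-1/2})+N^{-1/2}.$$
If the variance above is positive, concavity of $\Omega$ makes the lower bound at least a constant multiple of $\ell(N)$. An honest interval tailored to the true law attains this order; see §S2. Without such knowledge, CI attains the order $\ell(N/\log N)$. The logarithm cannot be reduced.

**Theorem 4.** *There are a function $h$ and finite families $\mathcal P_N$ of models, with $(e,\alpha,\beta,\pi_c)=(1/2,1/4,3/4,1/3)$ and satisfying Assumption 3 with $k=5$, such that:*

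*(a) $\max_{\mathcal P_N}\Omega(\delta_N)\to0$ whenever $\delta_N^2=o(N^{-1}\log N)$.*

*(b) Every honest interval has length at least $1/5$, with probability at least $1-2\gamma-o(1)$, under some member of $\mathcal P_N$.*

## 5 Results for general instruments and treatments

Now let $Z$ take values in a finite set $\mathcal Z$ with probabilities $e_z>0$, and let $D,D'\in\{1,\ldots,J\}$. A compliance type is a map $u$ from $\mathcal Z$ to the treatments. As in Heckman and Pinto (2018), a design is an arbitrary set $\mathcal U$ of admissible types. We suppose that each treatment is taken by some type in $\mathcal U$.

**Assumption 4.** $U\in\mathcal U$, $D=U(Z)$, $Y=Y_D$, and $Z$ is independent of $(U,Y_1,\ldots,Y_J)$. Moreover, $\mathrm{pr}(D'=d'\mid Z,D=d,Y)=K_{d'd}$ for an unknown invertible matrix $K$.

Let $B_u$ be the $J\times|\mathcal Z|$ matrix with entries $1\{u(z)=d\}$, and let $b_{ud}$ be its $d$th row. Let $C_d$ be the convex cone generated by $\{b_{ud}:u\in\mathcal U\}$. Put $\pi_u=\mathrm{pr}(U=u)$ and $\Pi=\sum_u\pi_uB_u$. When $b_{ud}\neq0$, let $g_{ud}$ be the density of $\mathrm{pr}(Y_d\in\cdot\,,U=u)$ with respect to $F$.

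Call a nonzero $J\times J$ matrix $Q$ a *transfer* if:

1. its columns sum to zero and its off-diagonal entries are nonnegative;
2. for $d\ne j$, $Q_{dj}=0$ unless $C_j\subseteq C_d$;
3. $Q\Pi$ lies in the linear span of $\{B_u:u\in\mathcal U\}$.

Linear programming decides whether a transfer exists.

**Theorem 5.** *Suppose that Assumption 4 holds, and that all $\pi_u$ and all entries of $K$ are positive.*

*(a) If there is no transfer and the $g_{ud}$ are separated, then $K$ and the law of $(Z,D,Y)$ are point identified.*

*(b) If there is a transfer and the $g_{ud}$ overlap, then $K$ is not point identified, even locally.*

*Hence $K$ is generically identified if and only if there is no transfer.*

For a binary treatment under monotonicity, $C_d$ consists of increasing vectors for one treatment and decreasing vectors for the other. Neither cone contains the other, so there is no transfer.

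The same conclusion holds in a $J$-arm trial whose only restriction is that $u(z)=d$ implies $u(d)=d$. Every vector in $C_d$ is then largest in coordinate $d$, whereas the type $u(z)=z$ puts the $j$th unit vector in $C_j$. All $J(J-1)$ error probabilities are therefore generically identified.

In contrast, a transfer exists if the types are unrestricted. One also exists for $J\ge3$ ordered levels under the monotonicity of Angrist and Imbens (1995). In both cases $C_{J-1}$ is the whole nonnegative orthant, and merging level $J$ into level $J-1$ preserves $\mathcal U$. We can thus take $Q_{J-1,J}=1=-Q_{JJ}$, with all other entries zero.

Optimal inference extends to every design, whether or not $K$ is identified. Suppose that the $e_z$ are known and that $K$ lies in a known compact set $\mathcal K$ of invertible matrices. Let $\vartheta$ collect $K$, the $\pi_u$ and all $m_{ud}=E\{h(Y_d)1(U=u)\}$. Average effects in the population and within types are functions of $\vartheta$. Let $\Theta(\delta)$ be the set of values of $\vartheta$ over models whose observed law is within $\chi^2$-divergence $\delta^2$ of the true one. Then $\Theta(0)$ is the identified set.

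**Theorem 6.** *Under Assumption 4:*

*(a) Every honest confidence set for $\vartheta$ contains any given point of $\Theta(\eta N^{-1/2})$ with probability at least $1-\gamma-\eta$.*

*(b) The confidence set constructed in §S3 is honest for every $N$.*

*(c) Suppose also that Assumption 3 holds, $h$ is monotone, $K$ has positive entries, and the outcome densities of the instrument arms overlap. Put $\delta=(N^{-1}\log N)^{1/2}$ for $N\ge2$. With probability at least $1-N^{-1}$, every point of this set is within distance $C\delta$ of $\Theta(C\delta)$, where $C$ does not depend on $N$.*

Projecting this one set gives the corresponding guarantee for all Lipschitz functions of $\vartheta$ simultaneously. These include the population average effect without monotonicity.

## 6 Illustrations

In the following examples, $U$ is independent of the potential outcomes, although the analyst does not know this. The three strata have equal proportions, $\alpha=0.15$, $\beta=0.85$, and $h$ is the indicator of exceeding a threshold, with $\tau_c\ne0$. Assumption 3 holds with $k=1$. Details are in §S4.

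**Example 1.** Let $Y_0$ be uniform on $(0,1)$, $Y_1$ uniform on $(0.4,1.4)$, and $h(y)=1(y>0.7)$. Then $\tau_c=0.4$ and the uncorrected estimand is $0.571$. If only $h(Y)$ is kept, the sharp bounds are $[0.259,0.571]$. If $Y$ is kept, the same effect is point identified, and CI has length $O\{(N^{-1}\log N)^{1/2}\}$.

**Example 2.** Let $Y_0$ and $Y_1$ have densities proportional to $(1-y)^b$ and $y^b$ on $(0,1)$, with $b>0$. Then $\ell(N)$ has order $N^{-b/(2b+1)}$.

**Example 3.** Let $Y_d$ be normal with mean $\Delta d$ and variance one, with $\Delta>0$. Then $\ell(N)$ has order $\exp\{-\Delta(2\log N)^{1/2}\}$. The ratio of the bounds in Theorems 2(c) and 3 tends to one. Thus CI is asymptotically shortest here, including the constant.

## 7 Discussion

### 7.1 Measurement errors of $Z$

Suppose that $Z'$ is a non-differential measurement of a binary $Z$ and is positively associated with it. The law of $(Z',D',Y)$ is again generated by a model satisfying Assumptions 1 and 2. Both complier densities are multiplied by $\mathrm{pr}(Z=1\mid Z'=1)-\mathrm{pr}(Z=1\mid Z'=0)$, and the remaining mass joins the other strata. The parameters $\alpha$, $\beta$ and $\tau_c$ do not change, so CI remains valid.

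### 7.2 Measurement errors of $D$

Our results use Assumption 2 at all outcome values, including extreme ones. They do not protect against misreporting that depends on the outcome. Generic identification also does not imply precision: Theorem 3 and Example 3 show that every honest interval may shrink slowly. The critical values in (3) are conservative, and smaller ones would be useful in practice.

### 7.3 Measurement errors of $Y$, and covariates

A non-differentially mismeasured outcome is itself a valid outcome. It can be used to learn $\alpha$ and $\beta$, but its own error cannot be certified, because the error-free explanation always fits. If Assumptions 1 and 2 hold given covariates $X$, with constant $e$, $\alpha$ and $\beta$, we may sort the units in (3) by any fixed function of $(Y,X)$. Coverage is unchanged, because averaging preserves (2).

# Supplementary Material

Sections S1–S4 contain the proofs for §§3–6, respectively.

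## S1 Identification

*Proof of Lemma 1.* Let $f_z$ and $q_z$ be the densities with respect to $F$ of $F_z$ and $\mathrm{pr}(Y\in\cdot\,,D'=1\mid Z=z)$. Then
$$f_z=g_a+g_n+g_z,\qquad q_0=\alpha f_0+rg_a,\qquad q_1=\beta f_1-rg_n. \tag{S1}$$
For candidate rates, put $\tilde r=\tilde\beta-\tilde\alpha$ and
$$G_a=q_0-\tilde\alpha f_0,\qquad G_n=\tilde\beta f_1-q_1,\qquad G_z=\tilde rf_z-G_a-G_n\quad(z=0,1). \tag{S2}$$
The four expectations in (2), read by rows, are $G_a/f_0$, $e(1-e)G_1$, $G_n/f_1$ and $e(1-e)G_0$.

If a model with the candidate rates generates the observed law, applying (S1) to it gives $G_j=\tilde r\tilde g_j\ge0$.

Conversely, suppose that all $G_j\ge0$, and set $\tilde g_j=G_j/\tilde r$. These functions satisfy (S1) with the candidate rates. Both $\tilde g_0$ and $\tilde g_1$ have integral $r\pi_c/\tilde r>0$. Couple the two complier outcomes independently, and choose the unobserved potential outcomes of the other strata arbitrarily. This gives the required model. ∎

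*Proof of Theorem 1.* Write $\tilde\alpha=\alpha+rs$ and $\tilde\beta=\beta-rt$. Substitution gives
$$G_a=-rf_0V_a(s),\quad G_1=-rV_1(-s),\quad G_n=-rf_1V_n(t),\quad G_0=-rV_0(-t). \tag{S3}$$
Since $\int\rho_a\,dF_0=\pi_a$ and $\int\rho_n\,dF_1=\pi_n$,
$$\omega_a(\delta)\le\pi_a+\delta,\qquad \omega_n(\delta)\le\pi_n+\delta. \tag{S4}$$
Also $G_1\ge0$ for $0\le s\le1$, and $G_0\ge0$ for $0\le t\le1$. The feasible pairs are therefore exactly those with
$$-\omega_1(0)\le s\le\omega_a(0),\qquad -\omega_0(0)\le t\le\omega_n(0).$$
By (S4), they all have $\tilde r>0$. By (1), the corresponding effect is $(1-s-t)\tau_c$.

Finally, $\omega_a(0)$ and $\omega_n(0)$ are the essential infima of $\rho_a$ and $\rho_n$. If $\alpha>0$, then $\omega_1(0)>0$ if and only if $g_1\ge\epsilon g_0$ almost everywhere for some $\epsilon>0$. The case of $\omega_0$ is symmetric. ∎

*Proof of Corollary 1.* (a) Where $g_0$ dominates the other densities, both $g_1/g_0$ and $\rho_a\le g_a/g_0$ are arbitrarily small. The argument for $g_1$ is symmetric.

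(b) Let $M_d(\theta)=E\{\exp(\theta Y_d)\mid U=c\}$. If $g_0\ge\epsilon g_1$, then $M_0(\theta)\ge\epsilon \exp(\theta\Delta)M_0(\theta)$ for all $\theta>0$, which is impossible. If $g_1\ge\epsilon g_0$, then $\exp(-\theta\Delta)M_0(-\theta)\ge M_1(-\theta)\ge\epsilon M_0(-\theta)$ for all $\theta>0$, which is also impossible. Hence $\omega_0(0)=\omega_1(0)=0$.

(c) Part (b) applies, after replacing $Y$ by $-Y$ if necessary. Let $\varrho$ be the correlation of $\varepsilon$ and $W$. The odds of $D=1$ given $Y=y$ and $Z=z$ equal the exponential of a nonconstant affine function of $y$, multiplied by
$$\mathrm{pr}(W\le c_z\mid\varepsilon=y-\Delta)\big/\mathrm{pr}(W>c_z\mid\varepsilon=y).$$
If $\varrho=0$, this ratio is constant. Otherwise its logarithm has order $-y^2$ in one tail and $+y^2$ in the other. In both cases the odds tend to zero in one tail and to infinity in the other, so $\omega_a(0)=\omega_n(0)=0$. ∎

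*Genericity.* Tuples $(\phi_i)$ of Lebesgue probability densities form a complete metric space under $L^1$. For each $i$ and each integer $m\ge1$, the set on which $\sum_{j\ne i}\phi_j\ge\phi_i/m$ almost everywhere is closed. It has empty interior: on a distant interval, remove the other densities, give $\phi_i$ a little mass, and renormalize. By Baire's theorem, separation is generic. Overlap is open, and mixing in a common density shows that it is dense.

## S2 Confidence intervals

**Lemma S1.** *For $x\in\mathbb R^m$, with Euclidean norm $|x|$:*

*(a) $T$ is coordinatewise nondecreasing, subadditive and positively homogeneous, and $T(x)\le|x|$.*

*(b) If $x$ consists of at most $k$ consecutive monotone segments, then $T(x)^2\ge|x_+|^2/(3k)$.*

*(c) If $\varepsilon_1,\ldots,\varepsilon_m$ are independent and centred, each with range of length at most one, then $\mathrm{pr}\{T(\varepsilon)>v\}\le2m(m+1)\exp(-v^2)$ for $v>0$.*

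*(d) The sum of $x$ over any run of consecutive indices is at most $4m^{1/2}T(x)$.*

*Proof.* Part (a) follows from the definition and the Cauchy–Schwarz inequality.

For (b), choose a segment carrying at least $1/k$ of $|x_+|^2$. Start a ladder at its larger end and move into the segment. Let $\bar x_l$ be the mean of the block of size $2^l$, for those blocks lying within the positive part of the segment. Positive entries of the segment in the next block are at most $\bar x_l$. The squared positive entries of the segment thus sum to at most
$$\bar x_0^2+\sum_l2^{l+1}\bar x_l^2\le3\sum_l2^l\bar x_l^2\le3T(x)^2.$$

For (c), let $S=|B|^{-1/2}\sum_{i\in B}\varepsilon_i$. Hoeffding's inequality gives $\mathrm{pr}(S>v)\le\exp(-2v^2)$, so $E\exp(S_+^2)\le2$. A ladder has $L$ disjoint blocks, with $2^L\le m+1$. Apply Markov's inequality and a union bound over the at most $2m$ ladders.

For (d), a run of length $2^L-1$ is a union of blocks of one ladder, so its sum is at most $(2^L-1)^{1/2}T(x)$. Split any run greedily into runs of such lengths. Each step removes at least half of what remains, and $\sum_{i\ge0}2^{-i/2}<4$. ∎

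*Proof of Theorem 2.* Replacing $\bar Z$ by $e$ in (3) changes $T$ by at most $N^{1/2}|\bar Z-e|$. After this replacement, write each vector as $\xi+\varepsilon$, where $\xi$ is its conditional mean. We condition on all $(Y_i,Z_i)$ in the left column of (3), and on all $Y_i$ in the right column.

The entries of $\varepsilon$ are then independent, with ranges of length at most one. The entries of $\xi$ are the negatives of the expectations in (2). In the left column, $\varepsilon$ does not depend on the candidate rate. In the right column, it is a convex combination of its values at the candidates $0$ and $1$. By convexity of $T$, four fixed noise vectors therefore control all candidates.

(a) Consider the event that these four vectors have $T(\varepsilon)\le\kappa$, and that the sample means of $Z$, $(Z-e)D'$ and $(Z-e)h(Y)$ are within $\kappa N^{-1/2}$ of their expectations. It fails with probability at most
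$$8N(N+1)\exp(-\kappa^2)+6\exp(-2\kappa^2)\le\gamma.$$
On this event, every pair in the identified set has $\xi\le0$ and is accepted. The two sample covariances in (4) are each within $2\kappa N^{-1/2}$ of the population ones. Hence (1) implies (4).

(b) Fix $j$ and a finite $t_0$ with $\omega_j(0)<t_0\le\bar t_j$. The function $V_j(t_0)$ has positive integral over some interval $I$, under the measure defining $\|\cdot\|_j$. Since $V_j$ is affine and $V_j(0)\le0$, this integral is no smaller for $t\ge t_0$.

The units with $Y_i\in I$ form a run. By the strong law, (S3) and Lemma S1(d), the corresponding statistic eventually exceeds a positive multiple of $N^{1/2}$. This holds uniformly over the candidates with $t\ge t_0$, because the sum over the run is affine in the candidate. All these candidates are eventually rejected. Now use (1), (4) and Theorem 1.

(c) Put $w=e(1-e)r$. Consider the event that the four noise vectors have $T(-\varepsilon)\le2\kappa$, and that the three sample means are within $2\kappa N^{-1/2}$ of their expectations.

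For each $j$, take the boundary candidate that makes the argument of $V_j$ in (S3) equal to $\omega_j(\delta^*)$. If no candidate in $[0,1]$ lies beyond it, there is nothing to exclude. Otherwise $\|V_j\{\omega_j(\delta^*)\}_+\|_j=\delta^*$. Then $|\xi_+|^2$ is a sum of $N$ independent variables in $[0,1]$, with expectation at least $Nw^2\delta^{*2}=225k\kappa^2$. By Chernoff's inequality, $|\xi_+|^2\ge225k\kappa^2/2$ except with probability $\exp(-28\kappa^2)$.

Since $V_j(t)_+$ is nondecreasing, the same bound holds for all candidates beyond the boundary. By Assumption 3 and Lemma S1, their statistics are at least
$$T(\xi)-T(-\varepsilon)-N^{1/2}|\bar Z-e|\ge(225/6)^{1/2}\kappa-4\kappa>2\kappa.$$
They are thus rejected. The total failure probability is at most $11\exp(-3\kappa^2)\le N^{-2}$.

Consequently, $\lambda=(\tilde\beta-\tilde\alpha)/r$ lies in an interval of length $\Omega(\delta^*)$ for all accepted pairs. The sample covariances are within $4\kappa N^{-1/2}$ of the population ones, so (1) and (4) give
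$$|\tilde\tau-\lambda\tau_c|\le12\kappa N^{-1/2}/(w\pi_c)\le\delta^*/\pi_c.\qquad\blacksquare$$

*The tailored interval.* Fix a target law, take $\kappa^2=\log(12/\gamma)$, and define $\delta^*$ with $k=1$. In test $j$, replace $T(x)$ by $(\sum_i\phi_ix_i)_+/|\phi|$, with $0/0=0$. Here $\phi_i$ is the target law's function $V_j\{\omega_j(\delta^*)\}_+$ evaluated at $Y_i$. Hoeffding's inequality replaces Lemma S1(c), now for six noise events, so the interval is honest. Under the target law, for candidates beyond the boundary, the statistic applied to $\xi$ is at least the boundary value of $|\xi_+|$. This replaces Lemma S1(b). The preceding proof then gives length $O\{\ell(N)\}$ with probability at least $1-\gamma$.

*Proof of Theorem 3.* Write $\delta=\delta_*$ and $\omega_j=\omega_j(\delta)$. We construct two nearby models, with $(s,t)=(\omega_a,\omega_n)$ and $(s,t)=(-\omega_1,-\omega_0)$. Both have $0\le\tilde\alpha<\tilde\beta\le1$, by (S4).

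Keep the law of $(Z,Y)$ fixed and put $H=\tilde r\min(f_0,f_1)$. Take any $\tilde G_a,\tilde G_n\ge0$ with $\tilde G_a+\tilde G_n\le H$. By (S2), they define nonnegative stratum densities that generate
$$\tilde q_0=\tilde\alpha f_0+\tilde G_a,\qquad \tilde q_1=\tilde\beta f_1-\tilde G_n.$$
With $0/0=0$, we claim that they can be chosen so that
$$R=\int\Big\{\frac{(\tilde G_a-G_a)^2}{f_0}+\frac{(\tilde G_n-G_n)^2}{f_1}\Big\}dF\le4r^2\delta^2. \tag{S5}$$

First, let $(s,t)=(\omega_a,\omega_n)$. Then $G_0,G_1\ge0$, so $G_a+G_n\le H$. Truncate both $G_a$ and $G_n$ to $[0,H]$; their sum remains at most $H$. We have
$$(G_a-H)_+\le(G_n)_-,\qquad (G_a-H)_+/f_0\le(G_n)_-/f_1.$$
The second inequality follows from the first if $f_0\ge f_1$. If $0<f_0<f_1$, it reads $(q_0/f_0-\tilde\beta)_+\le(q_1/f_1-\tilde\beta)_+$, which holds because $\rho_a+\rho_n\le1$. Multiply the two inequalities, and argue symmetrically for $G_n$. This gives
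$$R\le2\int\{(G_a)_-^2/f_0+(G_n)_-^2/f_1\}\,dF\le4r^2\delta^2.$$

Second, let $(s,t)=(-\omega_1,-\omega_0)$. Now $G_a,G_n\ge0$. Where $f_0\ge f_1$, reduce $G_a$ by $(G_1)_-$. If a reduction occurs, the result is $q_1-\tilde\alpha f_1\ge0$. Where $f_1>f_0$, similarly reduce $G_n$ by $(G_0)_-$. Since $ef_1+(1-e)f_0=1$, the larger density is at least one. Thus $R\le2r^2\delta^2$, which proves (S5).

By the Cauchy–Schwarz inequality, the new value of $\mathrm{cov}(Z,D')$ is $e(1-e)r(\pi_c+\theta)$ with $|\theta|\le3\delta$. The new complier proportion is therefore positive. By (1), the new effect satisfies $(1-s-t)\tau_c=\tilde\tau(1+\theta/\pi_c)$. Since $|\tilde\tau|\le1$, the two new effects differ by at least $|\tau_c|\Omega(\delta)-6\delta/\pi_c$.

Because $q_z/f_z\in[\alpha,\beta]$, each new observed law has $\chi^2$-divergence at most $R/\sigma\le4\delta^2/\sigma$ from the true one. Pinsker's inequality bounds the total variation distance between the laws of the samples by $(N\chi^2/2)^{1/2}\le\eta/2$. An honest interval thus contains both new effects with probability at least $1-2\gamma-\eta$ under the true law.

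For the other bound, multiply $g_1$ by $1+\delta[h-E\{h(Y_1)\mid U=c\}]$. This raises the effect by $\delta\,\mathrm{var}\{h(Y_1)\mid U=c\}$, at divergence at most $\delta^2$. The same argument applies to the true and tilted effects. Use whichever pair gives the larger bound. ∎

*Proof of Theorem 4.* In this proof, densities are with respect to Lebesgue measure. Let $P_0$ have $g_a=1/6$ on $[0,2)$, $g_n=g_0=1/3$ on $[0,1)$, and $g_1=1/3$ on $[1,2)$. Take $h(y)=1(y\ge1)$. By Theorem 1, the identified set is $[4/5,1]$. An honest interval contains both endpoints with $P_0$-probability at least $1-2\gamma$.

Split $[0,1)$ into $M=\lceil2N/\log N\rceil$ equal cells. Obtain $P_l$ by setting $g_a$ to zero on the left half of cell $l$ and doubling it on the right half. Let $\mathcal P_N=\{P_1,\ldots,P_M\}$. All conditional probabilities are step functions with at most five pieces.

Under $P_l$, $\rho_a$ vanishes on a set of $F_0$-measure $1/(3M)$, so $\omega_a(\delta)\le(3M)^{1/2}\delta$. The other $\omega_j(\delta)$ are $O(\delta)$ uniformly. This proves (a).

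The observed likelihood ratio $L_l=dP_l/dP_0$ lies in $[0,2]$ and equals one outside cell $l$. Under $P_0$, therefore, $E(L_lL_{l'})=1$ for $l\ne l'$ and $E(L_l^2)\le1+1/M$. The $\chi^2$-divergence of $M^{-1}\sum_lP_l^N$ from $P_0^N$ is at most $\exp(N/M)/M\to0$. Thus the interval contains $[4/5,1]$ with probability at least $1-2\gamma-o(1)$ under the mixture, and hence under some $P_l$. ∎

## S3 General instruments and treatments

Let $p(y)$ and $q(y)$ be the $J\times|\mathcal Z|$ matrices of densities, with respect to $F$, of $\mathrm{pr}(Y\in\cdot\,,D=d\mid Z=z)$ and $\mathrm{pr}(Y\in\cdot\,,D'=d\mid Z=z)$. Writing $p_d$ for the $d$th row,
$$q=Kp,\qquad p_d=\sum_ub_{ud}\,g_{ud}\in C_d,\qquad \int g_{ud}\,dF=\pi_u. \tag{S6}$$
Conversely, nonnegative $g_{ud}$ whose masses depend only on $u$ and sum to one over types define a model, by independent coupling within types.

*Proof of Theorem 5.* (a) Suppose that $\tilde K\tilde p=Kp$ for another model. Then $\tilde p=Mp$, where $M=\tilde K^{-1}K$ has unit column sums.

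Fix $(u,j)$ with $b_{uj}\ne0$. Divide the relation $(Mp)_d\in C_d$ by $g_{uj}$, and pass to the limit along values of $y$ at which the other densities are negligible. Since $C_d$ is closed, $M_{dj}b_{uj}\in C_d$. Hence $M_{dj}\ge0$, and $M_{dj}>0$ implies $C_j\subseteq C_d$.

Integrating $\tilde p=Mp$ shows that $M\Pi$ lies in the span of the $B_u$. So $M-I$ is either zero or a transfer. It follows that $\tilde K=K$ and $\tilde p=p$.

(b) Let $Q$ be a transfer and put $M=I+\epsilon Q$. For small $\epsilon>0$, $\tilde K=KM^{-1}$ is a stochastic matrix different from $K$. By condition 3, $M\Pi=\sum_u\tilde\pi_uB_u$ for a probability vector $\tilde\pi=\pi+O(\epsilon)$.

Whenever $Q_{dj}>0$, express each $b_{uj}$ as a nonnegative combination of the nonzero generators of $C_d$. This gives $(Mp)_d=\sum_ub_{ud}\bar g_{ud}$, where $\bar g_{ud}\ge g_{ud}/2$ has mass $\bar\pi_{ud}=\pi_u+O(\epsilon)$.

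Let $\nu$ be the probability density proportional to the minimum of the $g_{ud}$, and set
$$\tilde g_{ud}=\bar g_{ud}+(\tilde\pi_u-\bar\pi_{ud})\nu.$$
For small $\epsilon$, these functions are nonnegative, with masses $\tilde\pi_u$. Moreover, $\sum_ub_{ud}(\tilde\pi_u-\bar\pi_{ud})=0$, so they still generate $Mp$. Together with $\tilde K$, they reproduce $q$. ∎

*The confidence set.* Let $C_d^\circ=\{a:\langle a,x\rangle\le0\text{ for all }x\in C_d\}$. Intersect it with each closed orthant, and let $\mathcal A_d$ contain one generator of each extreme ray of the resulting cones. This set is finite.

For $a\in\mathcal A_d$ and $\tilde K\in\mathcal K$, take the units with $a_{Z_i}\neq0$, sorted by $Y$, and put
$$x_i=a_{Z_i}(\tilde K^{-1})_{dD_i'}/e_{Z_i}.$$
Scale $a$ so that these values lie in $[-1/2,1/2]$ throughout $\mathcal K$. Now let $\kappa^2=\log\{2(\sum_d|\mathcal A_d|+J|\mathcal Z|)(N+1)^2/\gamma\}$. The confidence set consists of the values $\tilde\vartheta$ of all models such that:

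(i) $T(x)\le\kappa$ for every $d$ and every $a\in\mathcal A_d$;

(ii) every probability $\mathrm{pr}(Z=z,D'=d',Y\le y)$ under the model is within $\kappa N^{-1/2}$ of its empirical value.

*Proof of Theorem 6.* Part (a) follows from Pinsker's inequality, as in Theorem 3.

For (b), put $\tilde p=\tilde K^{-1}q$ and $f^a=\sum_{z:a_z\ne0}e_zf_z$. The conditional mean of $x_i$, given $Y_i=y$ and $a_{Z_i}\ne0$, is $\langle a,\tilde p_d(y)\rangle/f^a(y)$. At the true $K$ it is nonpositive by (S6). Lemma S1(c) and the Dvoretzky–Kiefer–Wolfowitz bound $2\exp(-2\kappa^2)$ for each pair $(z,d')$ (Massart, 1990) give the coverage.

We prove (c) in four steps. The constant $C$ may change between lines.

*Step 1: accepted matrices nearly satisfy the inequalities.* The noise in $x$ is linear in a row of $\tilde K^{-1}$, whose entries are bounded. Lemma S1(a,c) thus gives $T(-\varepsilon)\le C(\log N)^{1/2}$ uniformly over $\mathcal K$, except with probability $1/(3N)$. By Lemma S1(b), every accepted matrix then has $|\xi_+|^2\le C\log N$.

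Take an $N^{-1/2}$-net of the possible inverses. It has polynomial size in $N$. By Chernoff's inequality, except with probability $1/(3N)$, all net points satisfy $E|\xi_+|^2\le2|\xi_+|^2+C\log N$. Passing to the nearest net point changes $|\xi_+|$ and $(E|\xi_+|^2)^{1/2}$ by at most $C$. Therefore every accepted matrix satisfies
$$\int\langle a,\tilde p_d\rangle_+^2/f^a\,dF\le C\delta^2\qquad(a\in\mathcal A_d). \tag{S7}$$

Except with a further probability $1/(3N)$, the empirical distribution functions in (ii) are within $C\delta$ of the true ones. Fix an accepted model, with outcome measures $\tilde\mu_{ud}$ of masses $\tilde\pi_u$. By (ii), the vector measures $\sum_ub_{ud}\tilde\mu_{ud}$ and $\tilde p_d\,dF$ differ by at most $C\delta$ on every interval.

*Step 2: repairing the inequalities.* For positive weights $w_z$, let $\|x\|^2=\sum_zx_z^2/w_z$, with dual norm $\|a\|_*^2=\sum_za_z^2w_z$. The distance from $x$ to $C_d$ is $\max\{\langle a,x\rangle:a\in C_d^\circ,\ \|a\|_*\le1\}$.

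By Carathéodory's theorem, a maximizer is a sum of at most $|\mathcal Z|$ nonnegative multiples of elements of $\mathcal A_d$ from its own orthant. No cancellation occurs, so each summand has dual norm at most one. Hence, whatever the weights,
$$\mathrm{dist}(x,C_d)\le|\mathcal Z|\max_{a\in\mathcal A_d}\langle a,x\rangle_+/\|a\|_*.$$
Apply this at each $y$ with $x=\tilde p_d(y)$ and $w_z=f_z(y)$. Zero weights are handled by a limit, since $|\tilde p_{dz}|\le Cf_z$. As $f^a\le C\|a\|_*^2$, (S7) shows that the projections $\bar p_d(y)\in C_d$ satisfy
$$\sum_{d,z}\int(\bar p_{dz}-\tilde p_{dz})^2/f_z\,dF\le C\delta^2. \tag{S8}$$
In particular, $\bar p$ and $\tilde p$ are within $C\delta$ in $L^1(F)$.

*Step 3: matching the causal parameters.* Fix $d$, and consider only types with $b_{ud}\neq0$. Let $\mathcal I$ be the convex set of vectors $(\int g_u\,dF,\int hg_u\,dF)_u$, where $g_u\ge0$ and $\sum_ub_{ud}g_u=\bar p_d$. We claim that $(\tilde\pi_u,\tilde m_{ud})_u$ is within $C\delta$ of $\mathcal I$.

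Take any unit vector $(\lambda_u,\lambda_u')_u$, and put $c_u(y)=\lambda_u+\lambda_u'h(y)$. Define
$$\psi(c,x)=\min\{\langle v,x\rangle:\langle v,b_{ud}\rangle\ge c_u\text{ for all }u,\ \|v\|_\infty\le R_0\}.$$
Without the last constraint, this is the dual of $\max\{\sum_uc_ug_u:g\ge0,\ \sum_ub_{ud}g_u=x\}$. For $x\in C_d$, a dual solution is given by one of finitely many linear functions of $c$. We can therefore fix $R_0$, depending only on the design, so that $\psi$ equals this maximum whenever $x\in C_d$ and $\|c\|_\infty\le2$. The support function of $\mathcal I$ in the chosen direction is then $\int\psi(c,\bar p_d)\,dF$.

Let $v(y)$ attain $\psi\{c(y),\tilde p_d(y)\}$, using the first optimal basis in a fixed ordering. That basis is determined by the signs of finitely many affine functions of $h(y)$ and linear functions of $\tilde p_d(y)$. By monotonicity of $h$ and Assumption 3, these signs are constant on each of at most $C$ intervals partitioning the line. On each interval, $v$ is a bounded affine function of $h$. Thus $v$ has total variation at most $C$. By Step 1,
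$$\sum_u\int c_u\,d\tilde\mu_{ud}\le\sum_u\int\langle v,b_{ud}\rangle\,d\tilde\mu_{ud}\le\int\psi(c,\tilde p_d)\,dF+C\delta\le\int\psi(c,\bar p_d)\,dF+C\delta.$$
The last inequality uses (S8) and the Lipschitz continuity of $\psi$ in $x$. The constants do not depend on the direction, so the separation theorem proves the claim.

*Step 4: constructing a model.* Step 3 supplies densities that generate $\bar p$, with masses and $h$-moments within $C_1\delta$ of $\tilde\pi_u$ and $\tilde m_{ud}$. Let $\nu$ be the probability density proportional to $\min_zf_z$. Add a nonnegative multiple of $\nu$ to each density to raise its mass to $\tilde\pi_u+C_1\delta$. When $b_{ud}=0$, use the measure $\tilde\mu_{ud}+C_1\delta\nu\,dF$. Divide everything by $1+|\mathcal U|C_1\delta$.

Together with $\tilde K$, this is a model whose parameter is within $C\delta$ of $\tilde\vartheta$. By (S8) and $\nu\le Cf_z$, its observed densities $q^\dagger$ satisfy
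$$\sum_{d',z}\int(q^\dagger_{d'z}-q_{d'z})^2/f_z\,dF\le C\delta^2.$$
Finally, $q_{d'z}\ge(\min_{i,j}K_{ij})f_z$, so its $\chi^2$-divergence from the true law is at most $C\delta^2$. ∎

## S4 Details for §6

Let $L$ be the likelihood ratio of $Y_1$ to $Y_0$, which is monotone in all three examples. For each $A$, the probabilities in Assumption 3 are affine in one monotone function of $L$. Hence $k=1$.

In Example 1, each $V_j(t)$ is a positive multiple of $t$ on a fixed interval of positive measure, so $\Omega(\delta)=O(\delta)$. After dichotomization, $\omega_a(0)=\omega_n(0)=3/17$ and $\omega_0(0)=\omega_1(0)=3/14$, which gives the stated bounds.

In Examples 2 and 3, consider $j=a$ or $j=1$; the other cases are symmetric. For small $t$, the set $\{V_j(t)>0\}$ equals $\{L<\theta_j(t)\}$, where $\theta_j(t)/t$ tends to a positive constant. Let $S(t)$ be its measure. On this set, the slope of $V_j$ in $t$ is bounded away from zero and infinity. Thus, for $t'>t$ and positive constants $c$ and $C$,
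$$\|V_j(t)_+\|_j^2\le Ct^2S(t),\qquad \|V_j(t')_+\|_j^2\ge c(t'-t)^2S(t). \tag{S9}$$

In Example 2, $S(t)$ has order $t^{1/b}$, so $\omega_j(\delta)$ has order $\delta^{2b/(2b+1)}$.

In Example 3, $S(t)$ has the order of $\Phi\{\Delta^{-1}\log\theta_j(t)+\Delta/2\}$, where $\Phi$ is the standard normal distribution function. Mills' ratio and (S9) give
$$-\log\omega_j(\delta)=2\Delta\{\log(1/\delta)\}^{1/2}+O(1).$$
For fixed $\epsilon>0$, they also give $\|V_j\{(1+\epsilon)t\}_+\|_j/\|V_j(t)_+\|_j\ge t^{-c_\epsilon}$ for some $c_\epsilon>0$ and all small $t$. At $t=\omega_j(\delta_*)$, this ratio exceeds every power of $\log N$, whereas $\delta^*/\delta_*=O\{(\log N)^{1/2}\}$. Hence $\Omega(\delta^*)/\Omega(\delta_*)\to1$. The additive terms in Theorems 2(c) and 3 are negligible in comparison.
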